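# Global Optimization of Finite Sums with Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle complexity of smooth finite sums is known for convex problems and for finding stationary points. This paper determines it for finding *global* minimizers of nonconvex objectives. We give a variance-reduced search of the sublevel sets, and a lower bound that matches it on every objective, up to logarithms and a constant rescaling of the smoothness parameter. In the worst case, minimizing an average of $n$ smooth functions on a $d$-dimensional ball to accuracy $\varepsilon$ takes $\Theta(n+n^{1-d/4}\varepsilon^{-d/2})$ queries for $d\le3$ and $\Theta(n+\varepsilon^{-d/2})$ queries for fixed $d\ge5$. For $d=4$ it takes $n+\varepsilon^{-2}\log n$ queries, up to a factor $O(\log\log n)$.

## I. Introduction

In this paper we study how much variance reduction (VR) can save in global optimization. The problem is empirical risk minimization,

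$$\text{minimize } f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{over }x\in K,\tag{1}$$

where $K\subset\mathbb R^d$ is compact with diameter $R>0$, and the $f_i:\mathbb R^d\to\mathbb R$ are smooth but need not be convex. A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. The goal is an *$\varepsilon$-minimizer*, a point $x\in K$ with $f(x)\le f^\star+\varepsilon$, where $f^\star=\min_K f$. We count queries and place no limit on other computation.

A global search must inspect many locations, and an exact evaluation of $f$ costs $n$ queries at each. The question is when these two costs must multiply. To our knowledge, the complexity of (1) has not been determined before.

Our question is motivated by the variance-reduced Langevin dynamics of Huang and Becker (2021). Their search is designed to return to low sublevel sets (recurrence) and to come near every point of them (reachability). It is driven by an estimator whose variance depends on the distance to a snapshot. We use an estimator of the same kind, but search a net of the sublevel set, and replace the single snapshot by a tree of reference points. Each expensive evaluation then serves every location below it in the tree. The resulting cost turns out to be essentially optimal for each objective.

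### A. Prior art

*a) VR and finite sums.* The snapshot estimator is due to Johnson and Zhang (2013). Our chains of reference points use the recursive and nested versions of Nguyen et al. (2017) and Zhou et al. (2018). Under mean-squared smoothness, the optimal complexities are known up to logarithms in three settings, where $\kappa$ denotes the condition number:

- $n+n^{3/4}\sqrt\kappa$ for strongly convex $f$ (Allen-Zhu, 2018; Zhou and Gu, 2019);
- $n+\sqrt n\,\varepsilon^{-2}$ for stationary points (Fang et al., 2018; Li et al., 2021);
- $n+\sqrt n\,\kappa$ under the Polyak–Łojasiewicz inequality (Li et al., 2021; Bai et al., 2024).

None of these requires escaping a local minimum.

*b) Global optimization.* Langevin dynamics finds approximate global minimizers of dissipative objectives (Raginsky et al., 2017). In the bounds for its variance-reduced versions, $\sqrt n$ multiplies a mixing factor that can be exponential in $d$ (Xu et al., 2018; Kinoshita and Suzuki, 2022). Huang and Becker (2021) study hitting times instead, in the recurrence–reachability framework of Chen et al. (2020).

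For one smooth function, the worst-case complexity is $\Theta(\varepsilon^{-d/2})$, even with randomization (Nemirovski and Yudin, 1983; Novak, 1988). Krieg (2026) studies randomization for general classes. Branch and bound adapts to the objective (Piyavskii, 1972; Munos, 2011). For one Lipschitz function, Bachoc et al. (2021) characterize the cost of certified optimization through packing numbers of near-optimal sets. Their work is the model for our Theorems 1 and 2. The extension by de Montbrun and Gerchinovitz (2024) allows inexact evaluations, but charges for each separately.

*c) Multilevel Monte Carlo.* The closest earlier technique is that of Heinrich and Sindambiwe (1999), who approximate a parametric integral uniformly in its parameter. They find a transition when the smoothness equals $d/2$, which is our threshold $d=4$. For twice differentiable integrands and $d\ge5$, their optimal cost is $\Theta(\varepsilon^{-d/2}\log(1/\varepsilon))$. Adapted to (1), their method gives our *worst-case upper* bounds up to logarithms. It does not adapt to the objective, and lower bounds for approximation do not imply lower bounds for minimization. Eldowa and Gaillard (2026) exploit two evaluations of the same loss in the related setting of nonconvex contextual bandits.

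*d) Contributions.*

- We characterize the complexity of (1) for each objective and each compact domain. The algorithm needs no knowledge of the landscape, and the lower bound holds for all randomized algorithms.
- We determine the worst-case complexity up to constants in every dimension $d\ne4$, and up to $\log\log n$ for $d=4$. The cost of the data and the cost of the search add if and only if $d\ge5$.

| Method | Worst case | Quadratic growth (Remark 1) |
|---|---|---|
| Branch and bound with full passes | $O(n\varepsilon^{-d/2})$ | $\widetilde O(n\kappa^{d/2})$ |
| Multilevel uniform approximation | $\widetilde O(n+\varepsilon^{-d/2})$ | $\widetilde O(n+\varepsilon^{-d/2})$ |
| This work | $\Theta(n+\varepsilon^{-d/2})$ | $\widetilde O(n+\kappa^{d/2})$ |

*Table I. Query counts for fixed $d\ge5$. The first two rows are what those methods give when applied to (1).*

*e) Notation.* We write $[n]=\{1,\dots,n\}$ and $B(y,r)$ for a closed ball. The letters $c,C$ denote positive universal constants. Fix a minimizer $x^\star$, and let $X_\delta=\{x\in K:f(x)\le f^\star+\delta\}$.

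A set is *$r$-separated* if its pairwise distances exceed $r$. Let $M(U,r)$ be the largest size of an $r$-separated subset of $U$. An *$r$-net* of $U$ is an inclusion-maximal such subset, so every point of $U$ is within $r$ of it. Comparing volumes gives

$$(a/r)^d\le M(B(y,a),r)\le(1+2a/r)^d.\tag{2}$$

Let $T_yg(x)=g(y)+\langle\nabla g(y),x-y\rangle$. Minibatches $I$ are drawn independently and uniformly from $[n]$ with replacement, and $f_I=|I|^{-1}\sum_{i\in I}f_i$.

## II. Algorithm and main results

The main method is Algorithm 1.

---

**Algorithm 1: Sublevel search with variance reduction**

**Require:** smoothness $L$, accuracy $\varepsilon$, failure probability $p\in(0,1)$.

Set $K_0=K$, $\lambda=\lceil\log_{16}n\rceil$ and $\rho_s=2^{-s}R$. Let $S$ be the least $s\ge0$ with $3L\rho_s^2\le\varepsilon$. For $s=0,\dots,S$:

1. Let $Y_0$ be a $\rho_s$-net of $K_s$. For $l=1,\dots,\lambda$, let $Y_l$ be a $2^l\rho_s$-net of $Y_{l-1}$. The parent $y'$ of $y\in Y_{l-1}$ is a nearest point of $Y_l$.
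2. Compute the snapshots $P_{\lambda,y}=T_yf$ for $y\in Y_\lambda$.
3. For $l=\lambda,\dots,1$, draw $I$ of size $52\lambda16^l$ and set
$$P_{l-1,y}=P_{l,y'}+T_yf_I-T_{y'}f_I\qquad(y\in Y_{l-1}).$$
4. Perform line 3 independently $k$ times, where $k$ is the least odd integer with $k\ge8\ln((S+1)|Y_0|/p)$. Let $P_y$ be the pointwise median of the copies of $P_{0,y}$.
5. Put $\hat f(x)=\min\{P_y(x):y\in Y_0,\ \|x-y\|\le\rho_s\}$. Let $x_s$ minimize $\hat f$ on $K_s$.
6. Set $K_{s+1}=\{x\in K_s:\hat f(x)\le\hat f(x_s)+3L\rho_s^2\}$.

**Return** $x_S$.

---

The function $\hat f$ is lower semicontinuous, so $x_s$ exists and $K_{s+1}$ is compact.

### A. Convergence to a global minimizer

**Assumption 1 (Mean-squared smoothness).** The $f_i$ are differentiable, and for all $x,y$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.$$

This holds in particular when every $\nabla f_i$ is $L$-Lipschitz.

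**Definition 1.** For given $f,K,\varepsilon$ and $n$, let
$$N(L)=\max_{\delta\ge\varepsilon}M\big(X_\delta,\sqrt{\delta/L}\big),\qquad H(L)=\max_{m\in[n]}\;m\,N\big(L/\sqrt m\big).$$

The number $N(L)$ counts the locations that a search must inspect at its hardest scale. Note that $H(L)\ge n$.

**Theorem 1.** *Under Assumption 1, let $H=H(24L)$. With probability at least $1-p$, Algorithm 1 returns an $\varepsilon$-minimizer after at most*
$$C\,H\,(S+1)\log^2(2n)\log\frac{2(S+1)H}{p}$$
*queries. Here $S=O(\log(2+LR^2/\varepsilon))$.*

*Remark 1.* Suppose that $f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2$ on $K$, and let $\kappa=L/\mu$. This condition allows spurious local minima. Since $X_\delta\subset B(x^\star,\sqrt{2\delta/\mu})$, inequality (2) gives $N(L)\le\max\{1,(32\kappa)^{d/2}\}$. Hence
$$H(24L)\le n+n^{\max\{1-d/4,\,0\}}(768\kappa)^{d/2}.$$
The dependence on $\varepsilon$ is then only logarithmic, and the algorithm does not need to know $\mu$.

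### B. Optimality for every objective

Call an algorithm *correct* if, whenever all $\nabla f_i$ are $L$-Lipschitz, it halts almost surely and returns an $\varepsilon$-minimizer with probability at least $2/3$.

**Theorem 2.** *Let $f$ be any function with $(L/2)$-Lipschitz gradient. For every correct algorithm there are $f_1,\dots,f_n$, with $L$-Lipschitz gradients and average exactly $f$, on which it makes at least $2^{-15}H(L/96)$ queries with probability at least $1/12$.*

*A deterministic correct algorithm makes at least $\frac n2(N(L/192)-1)$ queries when all $f_i$ equal $f$.*

By (2), $H(24L)\le97^dH(L/96)$. In fixed dimension, Theorems 1 and 2 therefore match up to logarithms. The second statement shows that the saving over full passes requires randomization.

*Remark 2.* The three known rates in Section I-A also arise from the rule $\max_m mN(L/\sqrt m)$, with $N(L)$ replaced by the single-function complexities $1+\sqrt{L/\mu}$, $1+L/\varepsilon^2$ and $1+L/\mu$. In those cases the maximum is at $m=n$. In global optimization $N(L)$ can grow like $L^{d/2}$. Once this is faster than $L^2$, the search term is largest at $m=1$.

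### C. Worst-case complexity

Let $Q$ be the least query budget with which a randomized algorithm finds an $\varepsilon$-minimizer, with probability at least $2/3$, for every sum satisfying Assumption 1.

**Theorem 3.** *Let $K$ be a ball of diameter $R$, and let $A=LR^2/\varepsilon\ge1$. Then*

$$\begin{aligned}
d\le3:&\quad c\,(n+n^{1-d/4}A^{d/2})\le Q\le C\,(n+n^{1-d/4}A^{d/2}),\\
d=4:&\quad c\,(n+A^2\log(2n))\le Q\le C\,(n+A^2\log(2n)\log\log(4n)),\\
d\ge5:&\quad c\,(n+(cA)^{d/2})\le Q\le n+(CA)^{d/2}.
\end{aligned}$$

*The upper bounds hold for every compact $K$ of diameter $R$.*

| Result | Smoothness of the components | Domain |
|---|---|---|
| All upper bounds | mean-squared | compact |
| Theorem 2 | individual | compact |
| Theorem 3, lower bound for $d\ne4$ | individual | ball |
| Theorem 3, lower bound for $d=4$ | mean-squared | ball |

*Table II. Assumptions of the upper bounds, and properties of the instances used in the lower bounds.*

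## III. Proof Sketch

This section states the lemmas. Complete proofs are in the supplementary material.

### A. Convergence to a global minimizer

*a) Reachability.* Every point of $K_s$ is joined to a snapshot by a chain whose links double in length. A longer link needs a larger minibatch, but there are fewer such links.

**Lemma 4 (Accuracy and cost of a phase).** *Conditionally on the past, phase $s$ satisfies*
$$|\hat f-f|\le\tfrac32L\rho_s^2\quad\text{on }K_s\tag{3}$$
*with probability at least $1-p/(S+1)$. It uses at most $(1+1664k\lambda^2)W$ queries, where $W=\max_{m\in[n]}mM(K_s,m^{1/4}\rho_s)$.*

*b) Recurrence.* Accurate phases confine the search to decreasing sublevel sets, which bounds $W$ by $H(24L)$.

**Lemma 5 (Recurrence).** *If $x^\star\in K_s$ and (3) holds, then $f(x_s)\le f^\star+3L\rho_s^2$ and $x^\star\in K_{s+1}\subset X_{6L\rho_s^2}$.*

### B. Optimality for every objective

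We place bumps on a packing of $X_\delta$, with random signs that cancel across components. A bias of order $m^{-1/2}$ in the signs of one bump would move the minimizer there, and excluding it takes $\Omega(m)$ queries. As in best-arm identification (Mannor and Tsitsiklis, 2004), these costs add.

**Lemma 6 (Adding local costs).** *Run an algorithm with output $\hat x$ on a random instance. Let $B_1,\dots,B_M$ be disjoint sets, $M\ge3$, and let $Q_1,\dots,Q_M$ be nonnegative integer counts whose sum is at most the number of queries. Let $q\ge0$ be an integer with*
$$\Pr(\hat x\notin B_k,\ Q_k\le q)\le\tfrac12\quad\text{for all }k.$$
*Then, with probability at least $1/12$, the algorithm makes at least $M(q+1)/36$ queries.*

### C. Worst-case complexity

Algorithm 1 pays a logarithm to be accurate everywhere. A knockout tournament (Feige et al., 1994) only needs accuracy along the branch containing $x^\star$.

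---

**Algorithm 2: Tournament with variance reduction**

**Require:** depth $J$ and batch sizes $b_1,\dots,b_J\le n$. Here a batch of size $n$ means all of $[n]$.

1. Let $r_j=2^{-j}R$. Choose nested $r_j$-nets $V_0=\{x_0\}\subset\dots\subset V_J$ of $K$. The parent $y'$ of a level-$j$ node $y\in V_j$ is a nearest point of $V_{j-1}$.
2. Set $v_{x_0}=\nabla f(x_0)$. For $j=1,\dots,J$, draw $I$ of size $b_j$ and set $v_y=v_{y'}+\nabla f_I(y)-\nabla f_I(y')$ for $y\in V_j$.
3. Each $y\in V_J$ nominates a minimizer of $\langle v_y,\cdot\rangle$ on $K\cap B(y,r_J)$.
4. For $j=J,\dots,1$, draw a fresh $I$ of size $b_j$. Among its children's nominees, each $y\in V_{j-1}$ nominates one minimizing
$$D_y(x)=\langle v_y,x-y\rangle+f_I(x)-T_yf_I(x).$$

**Return** the nominee of the root.

---

**Lemma 7 (Tournament).** *Let $\sigma_j=Lr_j^2/\sqrt{b_j}$ if $b_j<n$, and $\sigma_j=0$ otherwise. Algorithm 2 uses at most $n+4\cdot3^d\sum_j2^{jd}b_j$ queries, and its output satisfies*
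$$\mathbb Ef(\hat x)-f^\star\le Lr_J^2+24\cdot5^{d/2}\sum_j\sigma_j.$$

For $d\ne4$, suitable batch sizes make both sums geometric. For $d=4$ all levels cost the same, and we need two further estimators. In the next two lemmas, $d=4$, $L=1$, $\operatorname{diam}K\le1$ and $\varepsilon\le1$. The tree is built with $r_j=2^{-j}$, the depth $J$ is the least positive integer with $4^{-J}\le\varepsilon$, and $T_{x_0}f$ is known. Let $\eta\in(0,1/2)$.

**Lemma 8 (Values).** *With $O(J\varepsilon^{-2}\log(1/\eta))$ queries one can construct $\tilde f$ such that $\Pr(|\tilde f(y)-f(y)|>C\varepsilon)\le\eta$ for each fixed $y\in K$.*

**Lemma 9 (Differences).** *Let $0\le j\le J$, $0<\alpha\le\varepsilon$ and $0<\theta\le81$. Suppose we are given at most $\theta16^j$ pairs $(x,y)$ with $y\in V_j$ and $\|x-y\|\le2r_j$.*

*(a) With $O(\sqrt\theta\,\alpha^{-2})$ queries one obtains $v_y$ satisfying $\mathbb E\|v_y-\nabla f(y)\|^2\le16\alpha^2/r_j^2$ for all these $y$.*

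*(b) With $O(\sqrt\theta\,\alpha^{-2}\log(1/\eta))$ queries one obtains estimates of all the differences $f(x)-f(y)$. Each has error at most $C\alpha$ with probability at least $1-\eta$.*

We use these estimates to discard most nominees at every level, in the spirit of median elimination (Even-Dar et al., 2006). We also save one random survivor per level. If the best nominee is discarded, the saved one is probably almost as good, so the error from discarding is paid only once.

The lower bound for $d=4$ hides a well of logarithmic shape in Gaussian noise made of translates of that same well. Finding it is an adaptive sensing problem, which we bound by averaging divergences as in Arias-Castro et al. (2013).

## IV. Conclusion

The cost of globally minimizing a smooth finite sum is governed by $\max_{m\le n}mN(L/\sqrt m)$, and a variance-reduced search of the sublevel sets attains it. For fixed $d\ge5$, the worst-case cost is one pass over the data plus a constant times the cost of minimizing a single function.

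Two gaps remain. The bounds for individual objectives differ by logarithms and a constant rescaling of $L$. The worst-case bounds for $d=4$ differ by $\log\log n$, and there our lower bound uses sums that are smooth only in mean square.

## Supplementary Material

### A. Proofs of convergence to a global minimizer

We use two facts repeatedly. First,
$$f_i(x)-T_yf_i(x)=\int_0^1\langle\nabla f_i(y+t(x-y))-\nabla f_i(y),\,x-y\rangle\,dt.$$
Assumption 1 and the inequalities of Jensen and Minkowski therefore give

$$|f(x)-T_yf(x)|\le\Big(\frac1n\sum_i|f_i(x)-T_yf_i(x)|^2\Big)^{1/2}\le\frac L2\|x-y\|^2.\tag{4}$$

Second, suppose each of $k$ independent estimates violates an error bound with probability at most $1/4$. By Hoeffding's inequality, a strict majority satisfies the bound except with probability $e^{-k/8}$. In that event so does the pointwise median.

**Proof of Lemma 4.** Write $\rho=\rho_s$. Fix $y=y_0\in Y_0$, with ancestors $y_l\in Y_l$. Then $\|y_{l-1}-y_l\|\le2^l\rho$ and $\|y-y_l\|\le2^{l+1}\rho$.

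On affine functions use the Euclidean norm $|a|_*^2=a(y)^2+\rho^2\|\nabla a\|^2$. It satisfies $\sup_{B(y,\rho)}|a|\le\sqrt2\,|a|_*$.

Let $a_{l,i}=T_{y_{l-1}}f_i-T_{y_l}f_i$. Applying (4) twice, the root mean square of $a_{l,i}(y)$ over $i$ is at most $\frac52 4^lL\rho^2$. By Assumption 1, that of $\rho\|\nabla a_{l,i}\|$ is at most $2^lL\rho^2\le\frac12 4^lL\rho^2$. Hence
$$\frac1n\sum_i|a_{l,i}|_*^2\le\tfrac{13}2\,16^lL^2\rho^4.$$

By telescoping, $P_{0,y}-T_yf$ is the sum over $l$ of the centered minibatch averages of $a_{l,i}$. These are independent, so
$$\mathbb E|P_{0,y}-T_yf|_*^2\le\sum_{l=1}^\lambda\frac{(13/2)16^lL^2\rho^4}{52\lambda16^l}\le\frac{L^2\rho^4}8.$$
By Markov's inequality, $|P_{0,y}-T_yf|\le L\rho^2$ throughout $B(y,\rho)$ with probability at least $3/4$. The median $P_y$ fails this bound with probability at most $p/((S+1)|Y_0|)$. A union bound and (4) give (3).

For the cost, $Y_l$ is a $2^l\rho$-separated subset of $K_s$. For $l<\lambda$ we have $16^l<n$, so $16^l|Y_l|\le W$. Also $2^\lambda\ge n^{1/4}$, so $n|Y_\lambda|\le W$. The number of queries is thus at most
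$$n|Y_\lambda|+k\sum_{l=1}^\lambda104\lambda16^l|Y_{l-1}|\le(1+1664k\lambda^2)W.\qquad\blacksquare$$

**Proof of Lemma 5.** Let $e=\frac32L\rho_s^2$. We have
$$\hat f(x^\star)\le f^\star+e\le f(x_s)+e\le\hat f(x_s)+2e,$$
so $x^\star\in K_{s+1}$. Since $\hat f(x_s)\le\hat f(x^\star)\le f^\star+e$, we get $f(x_s)\le f^\star+2e$. For $x\in K_{s+1}$ we get $f(x)\le\hat f(x_s)+3e\le f^\star+4e$. ∎

**Proof of Theorem 1.** With probability at least $1-p$, inequality (3) holds in every phase. Lemma 5 then applies inductively, and $x_S$ is an $\varepsilon$-minimizer.

In phase $0$, $W=n\le H$. In phase $s\ge1$, $K_s\subset X_\delta$ with $\delta=6L\rho_{s-1}^2=24L\rho_s^2$. By the definition of $S$, $\delta>\varepsilon$. Therefore $M(K_s,m^{1/4}\rho_s)\le N(24L/\sqrt m)$ for every $m\in[n]$, and $W\le H$. Finally $|Y_0|\le W$, so $k\le2+8\ln((S+1)H/p)$. Sum the cost in Lemma 4 over the phases. ∎

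### B. Proofs of optimality for every objective

We use the following observation. If a random variable $F\in[0,1]$ has $\mathbb EF\ge1/6$, then
$$\Pr(F\ge1/12)\ge1/12.\tag{5}$$

**Proof of Lemma 6.** At least $M-2\ge M/3$ indices $k$ have $\Pr(\hat x\in B_k)\le1/3$. For each of them, $\Pr(Q_k\ge q+1)\ge2/3-1/2=1/6$. Apply (5) to the fraction of these indices with $Q_k\ge q+1$. ∎

**Proof of Theorem 2.** Choose $m$ and $\delta$ attaining $H(L/96)$. Then $H(L/96)=mM$, and there are $2r$-separated points $z_1,\dots,z_M\in X_\delta$, where $Lr^2=24\delta\sqrt m$.

*Step 1: the case $M\le2$.* It suffices to force $n/12$ queries on the instance $f_i=f$. Choose a linear function $g$ that is nonconstant on $K$, and let $a$ be the midpoint of its minimum and maximum on $K$. After possibly changing the sign of $g$, we have $\Pr(g(\hat x)<a)\le1/2$ on this instance.

For large $t$, every $\varepsilon$-minimizer of $f+tg$ satisfies $g<a$. Replacing one component $f_i$ by $f+ntg$ therefore raises this probability to at least $2/3$. The two runs agree until component $i$ is queried. So each component is queried with probability at least $1/6$, and (5) finishes this case.

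*Step 2: the instances for $M\ge3$.* Define
$$\psi(x)=\frac L2\cdot\begin{cases}r^2/4-\|x\|^2/2,&\|x\|\le r/2,\\(r-\|x\|)^2/2,&r/2\le\|x\|\le r,\\0,&\|x\|\ge r.\end{cases}$$
This function is $C^1$, and its Hessian has norm at most $L/2$ on each piece. Its height is $\psi(0)=Lr^2/8=3\delta\sqrt m$. The balls $B_k=B(z_k,r)$ are disjoint.

Let $m'$ be the largest power of $4$ with $m'\le m$. Form $m'$ groups of $\lfloor n/m'\rfloor$ components. For $i$ in group $a$, set
$$f_i=f-\sum_{k=1}^M s_{a,k}\,\psi(\cdot-z_k),\qquad|s_{a,k}|\le1.$$
Leftover components equal $f$. All gradients are $L$-Lipschitz.

Under the law $\Pr_0$, the columns of $(s_{a,k})$ are independent uniform sign vectors with sum zero, so the average of the $f_i$ is exactly $f$. Under $\Pr_k$, column $k$ is instead uniform among sign vectors with $m'/2+\sqrt{m'}$ positive entries. If $m'=1$, we use the entry $0$ for a balanced column and $1$ for the biased one.

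Under $\Pr_k$, the average is $f-\tau\psi(\cdot-z_k)$ with $\tau\ge1/\sqrt m$, because $\lfloor n/m'\rfloor\ge n/(2m')$. Its value at $z_k$ is at most $f^\star-2\delta$, while it is at least $f^\star$ on $K\setminus B_k$. Correctness gives $\Pr_k(\hat x\notin B_k)\le1/3$.

*Step 3: testing one column.* A query in $B_k$ depends on at most one entry of column $k$, and we reveal that entry. Queries outside $B_k$ do not depend on this column. Let $Q_k$ count the distinct entries revealed, and let $q=\lfloor m'/144\rfloor$.

By exchangeability, the successive new entries are draws without replacement from an urn, whichever rows the algorithm selects. The event $E_k=\{\hat x\notin B_k,\ Q_k\le q\}$ is determined by the first $q$ draws, the other columns and the algorithm's coins.

After $t<q$ draws, the conditional probability $\pi$ of a positive sign under $\Pr_0$ lies in $[1/3,2/3]$. Under $\Pr_k$ it is larger by $\sqrt{m'}/(m'-t)\le4/(3\sqrt{m'})$. The conditional Kullback–Leibler divergence of $\Pr_k$ from $\Pr_0$ is at most the $\chi^2$ divergence, which is at most
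$$\frac{16}{9m'\pi(1-\pi)}\le\frac8{m'}.$$
By the chain rule and Pinsker's inequality, the laws of the first $q$ draws are within $2\sqrt{q/m'}\le1/6$ in total variation. This also holds when $q=0$.

Thus $\Pr_0(E_k)\le1/2$. By Lemma 6, with probability at least $1/12$ the algorithm makes at least
$$\frac{M(q+1)}{36}\ge\frac{Mm}{36\cdot144\cdot4}\ge2^{-15}mM$$
queries. By averaging, the same holds for some fixed instance in the support of $\Pr_0$.

*Step 4: deterministic algorithms.* Take a packing attaining $N(L/192)$, so that $Lr^2=48\delta$ and $\psi(0)=6\delta$. Run the algorithm on $f_i=f$. Suppose some $B_k$ does not contain the output, and fewer than $n/2$ components are queried in it. Subtract $\psi(\cdot-z_k)$ from all the other components. The run is unchanged, but the average at $z_k$ falls below $f^\star-2\delta$. This contradicts correctness, so all balls but one receive at least $n/2$ queries. ∎

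### C. Proofs of the worst-case complexity

**Proof of Lemma 7.** By (2), $|V_j|\le3^d2^{jd}$, and each node has at most $5^d$ children. Nesting ensures that each internal node has a child. Lines 2 and 4 each use at most $2b_j|V_j|$ queries at level $j$, which gives the cost. By induction, the nominee of a level-$j$ node lies within $2r_j$ of it.

Fix $y_J\in V_J$ within $r_J$ of $x^\star$. Let $y_j$ be its ancestors, $c_j$ their nominees, and $e_j=v_{y_j}-\nabla f(y_j)$. The minibatch at level $l$ contributes an error of expected norm at most $2\sigma_l/r_l$. Therefore
$$\sum_jr_j\,\mathbb E\|e_j\|\le\sum_l\frac{2\sigma_l}{r_l}\sum_{j\ge l}r_j\le4\sum_l\sigma_l.$$

At the leaf, (4) and line 3 give $f(c_J)-f^\star\le Lr_J^2+2r_J\|e_J\|$. At $y=y_{j-1}$ we have
$$D_y(x)=f(x)-f(y)+\langle e_{j-1},x-y\rangle+\xi(x),$$
where $\xi(x)$ is the sampling error of the Taylor remainder. Since $c_j$ is one of the contestants,
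$$f(c_{j-1})-f(c_j)\le4r_{j-1}\|e_{j-1}\|+2\max_x|\xi(x)|,$$
with the maximum over the contestants.

The minibatch is independent of the contestants. Conditionally on them, (4) gives $\mathbb E\xi(x)^2\le(8\sigma_j)^2$. Hence $\mathbb E\max_x|\xi(x)|\le8\cdot5^{d/2}\sigma_j$. Summing over $j$ bounds the expected gap by $Lr_J^2+(16+16\cdot5^{d/2})\sum_j\sigma_j$, which implies the claim. ∎

**Proof of Theorem 3 for $d\ne4$.** For the lower bounds take $f=0$. By (2), $N(L/(96\sqrt m))\ge(A/(384\sqrt m))^{d/2}$. Theorem 2, with $m=1$ and $m=n$, gives in every dimension
$$Q\ge2^{-15}\max\big\{n,\ n^{\max\{1-d/4,\,0\}}(A/384)^{d/2}\big\}.\tag{6}$$

For the upper bounds, let $J$ be the least integer with $507Lr_J^2\le\varepsilon$, so that $4^J\le2028A$. Write $u=J-j$ and take
$$b_j=\min\big\{n,\lceil5^dw\,2^{u(d+4)/2}\rceil\big\},\qquad w=\begin{cases}n^{(4-d)/8},&d\le3,\\1,&d\ge5.\end{cases}$$

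Then $5^{d/2}\sigma_j\le Lr_J^2\,w^{-1/2}2^{u(4-d)/4}$. For $d\le3$, the right side equals $Lr_J^2(2^un^{-1/4})^{(4-d)/4}$, and $\sigma_j\ne0$ forces $2^u<n^{1/4}$. In both cases,
$$5^{d/2}\sum_j\sigma_j\le Lr_J^2\sum_{t\ge0}2^{-t/4}\le7Lr_J^2.$$
The expected gap is at most $169Lr_J^2\le\varepsilon/3$. Markov's inequality gives success probability at least $2/3$.

The cost is at most $n+4\cdot3^d(2028A)^{d/2}\sum_u2^{-ud}b_{J-u}$. For $d\ge5$, the sum is at most $2\cdot5^d\sum_u2^{-u/2}\le7\cdot5^d$. For $d\le3$, the terms with $2^u\ge n^{1/4}$ contribute at most $2n^{1-d/4}$. The others contribute at most
$$2\cdot5^dw\sum_{2^u<n^{1/4}}2^{u(4-d)/2}\le7\cdot5^dn^{1-d/4}.\qquad\blacksquare$$

**Proof of Lemma 8.** Let $\chi$ be a fixed smooth cutoff, equal to $1$ on $B(x_0,1)$ and supported in $B(x_0,2)$. Put $g_i=\chi\cdot(f_i-T_{x_0}f_i)$, and let $g$ be their average. By (4) and the product rule, the $g_i$ satisfy Assumption 1 with a universal constant. On $K$ we have $f=g+T_{x_0}f$.

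Let $\rho=\sqrt\varepsilon$, and let $\bar g(x)$ be the mean of $g$ over $B(x,\rho)$. Then $\bar g$ is $C^2$, it is supported in $D=B(x_0,3)$, and $|\bar g-g|\le C\varepsilon$. For $u$ uniform on the unit sphere, the divergence theorem gives
$$\Delta\bar g(x)=\frac4\rho\,\mathbb E_u\langle\nabla g(x+\rho u)-\nabla g(x),u\rangle.$$
In particular $|\Delta\bar g|\le C$. The fundamental solution of the Laplacian in $\mathbb R^4$ gives
$$\bar g(y)=-\int_D\frac{\Delta\bar g(x)}{4\pi^2\|x-y\|^2}\,dx.$$
Removing $B(y,\rho)$ from the domain changes the integral by $O(\rho^2)$.

Draw $i\in[n]$, $x\in D$ and $u$ independently and uniformly, and set
$$Z(y)=-\frac{\operatorname{vol}(D)\,\mathbf 1\{\|x-y\|>\rho\}}{\pi^2\rho\,\|x-y\|^2}\,\langle\nabla g_i(x+\rho u)-\nabla g_i(x),u\rangle.$$
Three queries determine $Z(y)$ for all $y$ at once. For $y\in K$ we have $|\mathbb EZ(y)-g(y)|\le C\varepsilon$ and
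$$\mathbb EZ(y)^2\le C\int_{\rho\le\|z\|\le4}\|z\|^{-4}\,dz=O(J).$$
Average $O(J/\varepsilon^2)$ copies and apply Chebyshev's inequality. Then take the median of $O(\log(1/\eta))$ such averages and add $T_{x_0}f$. ∎

**Proof of Lemma 9.** Define the real number $l_*$ by $16^{l_*}=\theta16^j$. Run line 2 of Algorithm 2 on the given nodes and their ancestors only. At level $l$ there are at most $81\cdot16^{\min\{l,l_*\}}$ of these. Sample with replacement, using batch sizes
$$b_l=\lceil r_l^2r_j^2\alpha^{-2}2^{|l-l_*|}\rceil.$$
Since $r_lr_j\ge r_J^2\ge\alpha/4$, rounding costs only a constant factor.

The mean squared error of $v_y$ is at most $\sum_l4r_l^2/b_l\le16\alpha^2/r_j^2$. The cost is at most
$$C\sum_l16^{\min\{l,l_*\}}4^{-l}2^{|l-l_*|}\frac{r_j^2}{\alpha^2}=C\,\frac{4^{l_*}r_j^2}{\alpha^2}\sum_l2^{-|l-l_*|}=O(\sqrt\theta/\alpha^2).$$
This proves (a).

For (b), evaluate $D_y(x)$ with a batch of size $\lceil r_j^4/\alpha^2\rceil$. By (a) and (4), it estimates $f(x)-f(y)$ with mean squared error $O(\alpha^2)$. The extra cost is $O(\theta/\alpha^2)=O(\sqrt\theta/\alpha^2)$. Repeat the whole procedure $O(\log(1/\eta))$ times and take medians. ∎

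**Proof of the upper bound for $d=4$.** In Steps 1 and 2 we use the normalization of Lemmas 8 and 9.

*Step 1: the algorithm.* Let $j_0=\lceil\log_2J\rceil$, $k_j=16^{j-j_0}$ and $\eta=cJ^{-5}$. Compute $T_{x_0}f$ and $\tilde f$. Apply Lemma 9(a) to all of $V_J$ with $\alpha=\varepsilon$, and choose leaf nominees as in Algorithm 2. For $j=J,\dots,j_0$, do the following with fresh samples.

1. For each nominee $x$ held at a node $y\in V_j$, estimate $f(x)-f(y)$ by Lemma 9(b). Use $\alpha=\varepsilon$ if $j=J$, and $\alpha=\varepsilon/J$ otherwise.
2. At each node holding nominees, retain the one with the smallest estimate. Its score is this estimate plus $\tilde f(y)$.
3. Keep the $k_j$ nominees with the lowest scores, or all if there are fewer. Copy a uniformly random survivor to a reserve. If $j>j_0$, pass the survivors to their parent nodes.

Finally, estimate $f(x)-f(x_0)$ separately for each reserve point, by Lemma 9(b) with $j=0$, $\theta=1$ and $\alpha=\varepsilon$. Return the point with the smallest estimate.

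At level $J$ we may take $\theta=81$. At a level $j<J$ there are at most $k_{j+1}$ nominees, so we may take $\theta=16J^{-4}$. Every call thus has $\sqrt\theta\,\alpha^{-2}=O(\varepsilon^{-2})$. There are $O(J)$ calls, so the total cost is $O(n+\varepsilon^{-2}J\log(2J))$.

*Step 2: accuracy.* Call a node *bad* if its value $\tilde f(y)$, or one of its difference estimates, violates the error bound of its lemma. A node holds at most $5^4$ nominees, so it is bad with probability at most $626\eta$. By Markov's inequality, level $j$ has more than $k_j/10$ bad nodes with probability $O(16^{j_0}\eta)=O(J^4\eta)$.

Let $(y_j)$ be the fixed branch from the proof of Lemma 7. For small enough $c$, the following hold together with probability at least $9/10$:

- no $y_j$ is bad;
- each level $j\ge j_0$ has at most $k_j/10$ bad nodes;
- all the final estimates are accurate.

Also, the nominee of $y_J$ has expected gap $O(\varepsilon)$ by Lemma 9(a) and (4). Its gap is therefore $O(\varepsilon)$ with probability at least $9/10$.

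On these events, follow the nominee retained at $y_j$ as $j$ decreases. There is no contest at level $J$. Each later contest raises its gap by $O(\varepsilon/J)$, so the gap stays $O(\varepsilon)$.

If it is never discarded in item 3, it enters the reserve at level $j_0$, because $k_{j_0}=1$. Otherwise, consider the first level $j$ at which it is discarded. There are exactly $k_j$ survivors, at distinct nodes, and their scores are no larger than its score. At least nine tenths of them are at nodes that are not bad, and these have gap $O(\varepsilon)$. The random choice at that level misses them with probability at most $1/10$.

The output therefore has gap $O(\varepsilon)$ with probability at least $7/10$. Replacing $\varepsilon$ by a small constant multiple gives an $\varepsilon$-minimizer at the same order of cost.

*Step 3: reducing the depth.* Return to the original units, and let $h=\min\{R,(\varepsilon\sqrt n/L)^{1/2}\}$. Cover $K$ by $O((R/h)^4)$ pieces $K\cap B(y,h)$. Solve each piece as above, and compare the outputs by full passes. Only the run on one piece containing $x^\star$ has to succeed.

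On each piece the normalized accuracy is $\varepsilon/(4Lh^2)\in[1/(4\sqrt n),1/4]$, so $J=O(\log(2n))$. Since $n(R/h)^4=\max\{n,A^2\}$, the total cost is $O(n+A^2\log(2n)\log\log(4n))$. ∎

**Proof of the lower bound for $d=4$.** Let $\nu=\min\{n,A\}$. We show that $Q\ge cA^2\log\nu$ when $\nu$ exceeds a universal constant. Together with (6), this suffices. Indeed, $\log n\le3\log\nu$ if $n\le A^3$, and $A^2\log(2n)=O(n)$ otherwise. Rescale so that $L=\varepsilon=1$ and $R^2=A$.

*Step 1: a logarithmic well.* Let $k=\lfloor\frac1{10}\log_2\nu\rfloor$ and $h=2^k$. Fix a smooth $\phi:\mathbb R^4\to[0,1]$, supported in the unit ball, with $\phi(0)=1$. Define
$$\varphi(x)=\frac5k\sum_{l=1}^k\phi(2^{-l}x).$$
Then $0\le\varphi\le5=\varphi(0)$, and $\varphi$ is supported in $B(0,h)$. Only terms with $2^l\ge\|x\|$ contribute at $x$, so $\|\nabla^2\varphi(x)\|\le C/(k(1+\|x\|^2))$. Summing over the $O(k)$ dyadic shells gives a universal $C_1$ such that
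$$\sum_{z\in\mathbb Z^4}\|\nabla^2\varphi(x-z)\|^2\le C_1/k\quad\text{for all }x.\tag{7}$$

*Step 2: the instances.* Let $\mathcal Z=\mathbb Z^4\cap B(0,h)$. Its size is of order $h^4\le\nu^{2/5}$. Let $\sigma^2=k/(8C_1)$, and let $G$ be an $n\times|\mathcal Z|$ standard Gaussian matrix. On the *block* $B(0,2h)$, define
$$f_i(x)=-\sum_{z\in\mathcal Z}\sigma G_{iz}\,\varphi(x-z).$$
To *plant* $z^\star\in\mathcal Z$ means to subtract $\varphi(\cdot-z^\star)$ from every component.

Let $\mathcal G$ be the event that $\|G\|_{\rm op}^2\le2n$ and $5\sigma\sum_z|\bar G_z|\le1$, where $\bar G_z$ is the mean of column $z$. We have
$$\mathbb E\|G^{\mathsf T}G/n-\mathrm{Id}\|_F^2=\frac{|\mathcal Z|^2+|\mathcal Z|}n,\qquad\mathbb E\,\sigma\sum_z|\bar G_z|\le\frac{\sigma|\mathcal Z|}{\sqrt n}.$$
Both tend to zero as $\nu\to\infty$, so $\Pr(\mathcal G)\ge0.99$ for large $\nu$.

On $\mathcal G$, the unplanted average lies in $[-1,1]$. Moreover, for each unit vector $v$, (7) gives
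$$\frac1n\sum_i\|\nabla^2f_i(x)v\|^2\le2\sigma^2C_1/k=\tfrac14.$$
Planting adds a Hessian of norm at most $\sqrt{C_1/k}\le1/2$.

Place $M\ge\max\{3,cA^2/h^4\}$ disjoint translates of the block inside $K$. Give them independent matrices conditioned on $\mathcal G$, and let the components vanish elsewhere. Integrating the Hessian bounds along segments shows that Assumption 1 holds, with or without a planted point. If a point is planted, the average is at most $-4$ there and at least $-1$ outside its block. A successful output must then lie in that block.

*Step 3: testing one block.* Fix a block and let $q=\lfloor\sigma^2|\mathcal Z|/125\rfloor$. Let $E$ be the event that the algorithm makes at most $q$ queries in this block and outputs a point outside it. For every $z^\star$ planted in this block, $E$ has probability at most $1/3$.

Remove the conditioning on $\mathcal G$ in this block. This changes any probability by at most $0.01$. Stop the algorithm before its $(q+1)$-st query in the block.

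Each query there returns five linear functionals of one row of coefficients. Orthonormalize the functionals within each row, and drop the dependent ones. Given the past, a new unit functional $u\in\mathbb R^{\mathcal Z}$ has law $\mathcal N(0,\sigma^2)$ without planting, and $\mathcal N(u_{z^\star},\sigma^2)$ with $z^\star$ planted. By the chain rule, the Kullback–Leibler divergence of the unplanted transcript from the planted one is
$$\frac1{2\sigma^2}\,\mathbb E_0\sum_u u_{z^\star}^2,$$
where $\mathbb E_0$ refers to the unplanted run and the sum has at most $5q$ terms.

The average of this divergence over $z^\star$ is at most $5q/(2\sigma^2|\mathcal Z|)\le1/50$. By Pinsker's inequality, some $z^\star$ gives total variation distance at most $0.1$. Under the conditioned, unplanted law we conclude that
$$\Pr(E)\le\tfrac13+0.1+0.02<\tfrac12.$$
This holds for every block, so Lemma 6 gives
$$Q\ge\frac{M(q+1)}{36}\ge cA^2k.$$
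Since $k$ is of order $\log\nu$, the proof is complete. ∎
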